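# The Optimal Canonical Dominance Condition for Affine Identifiability of Nonlinear CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the choice of latent prior can weaken the condition under which nonlinear Canonical Correlation Analysis (CCA) recovers latent factors up to an affine map. For Gaussian pairs, Han, Matthes and Shen require the canonical correlations to satisfy $\rho_d>\rho_1^2$. We allow arbitrary dependence between the views. As $\rho_1\to0$, the best possible condition becomes $\rho_d>c(t)\rho_1^{2n}$. Here $t=\sum_i\rho_i^2$, the function $c$ is explicit, and $n$ is the largest degree at which all zeros of the Hermite polynomial lie below $t^{-1/2}$. The exponent is therefore $2$ for $t\ge1$, $4$ for $1/3\le t<1$, and unbounded as $t\to0$. We construct priors that attain this condition with Gaussian, Poisson, gamma, negative binomial or bounded coordinates. A lower bound with the same exponent and constant holds for every prior with log-concave marginals. When many factors are strongly correlated, we show that the Gaussian condition is asymptotically optimal, and that circumventing it takes at least quadratic encoder width.

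## 1 INTRODUCTION

Recovering latent factors from nonlinear observations requires assumptions on how the data arise. Han et al. (2026a) place these assumptions on the joint law of two latent views. They prove that nonlinear CCA identifies a jointly Gaussian pair up to affine maps under *first-order canonical dominance*, $\rho_d>\rho_1^2$. This condition keeps quadratic functions of the strong factors from displacing the weakest factor. They extend the argument to four other families with orthogonal polynomial expansions, each with its own ordering condition.

In all five families, the canonical coordinate pairs are independent of each other. The product of the two strongest factors then has correlation $\rho_1\rho_2$ across views, so a quadratic threshold is built into the model. This leaves a question open: *Is the quadratic threshold a limitation of nonlinear CCA or of these priors, and what is the weakest dominance condition that any well-behaved prior permits?*

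The answer depends on the total squared correlation $t=\sum_i\rho_i^2$ and changes at infinitely many critical values. Our contributions are as follows:

1. We construct latent pairs that are affinely identifiable once $\rho_d\ge(c(t)+o(1))\rho_1^{2n}$, with any of the five marginal families above (Theorem 1).
2. We prove a lower bound with the same exponent and constant for arbitrary dependence between regular marginals, including all log-concave ones (Theorem 2).
3. We prove a nonasymptotic bound at every correlation level. For log-concave marginals, identifiability forces $\rho_d\ge\rho_k^2-16/k$ for every $k$ (Theorem 3).
4. We show that, next to $k$ factors of correlation $\rho$, a factor of correlation below $\rho^m$ with $m$ even is lost entirely unless the encoder has width $\Omega(k^m)$ (Theorem 4).

## 2 RELATED WORK

**Identifiability of Nonlinear CCA.** Population CCA selects leading singular functions of the conditional expectation operator (Lancaster, 1958; Michaeli et al., 2016). Han et al. (2026a,b) derive identifiability from this under canonical dominance, and Klindt et al. (2026) treat alignment with Gaussian embeddings. Wang and Gao (2026) show that dominance is necessary for Gaussian pairs under whitening, and avoid it by changing the regularizer. We keep the objective and vary the prior.

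The closest result in that direction is by Nicollier et al. (2026). They study Langevin pairs whose coordinates span the leading eigenspace, with common correlation $\rho$. They show that the squared radius has correlation $\rho^2$ unless it is constant, and that Brownian motion on the sphere lowers the nonlinear correlation to $\rho^{2d/(d-1)}$. Our construction reaches every even exponent, and our lower bounds assume no dynamics.

**Lancaster Distributions.** For scalar Gaussian marginals, every Lancaster law is a mixture of Mehler kernels (Sarmanov and Bratoeva, 1967), so its quadratic correlation is at least $\rho^2$. For bounded marginals, the Farlie–Gumbel–Morgenstern density $1+\sum_i\rho_iu_iv_i$ has no nonlinear correlation. For product marginals, however, it is nonnegative only if $\sum_i\rho_i=O(1)$, which forces $t\to0$ as $\rho_1\to0$.

**Proof Techniques.** Extreme zeros of orthogonal polynomials govern linear programming bounds for designs (Fazekas and Levenshtein, 1995). Moment matching is used in statistical query lower bounds (Diakonikolas et al., 2017) and to build symmetric small-bias distributions (Derksen et al., 2024). Hermite limits of symmetric polynomials are classical (Rubin and Vitale, 1980). Inner products of independent log-concave vectors are known to be nearly Gaussian (Jiang et al., 2020; Liu, 2026). Theorems 3 and 4 adapt the local-to-global argument of Barak et al. (2011) and the tensoring of eigenvectors in Buhai et al. (2025).

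## 3 CANONICAL DOMINANCE UNDER GENERAL LATENT PRIORS

**Notations.** Vectors and matrices are bold, and $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor. We write $\|\cdot\|_q$ for $L^q$ norms and $\mathrm{He}_n$ for the probabilists' Hermite polynomials. Under $\mathbb E_0$, the two views keep their marginals and are independent.

### 3.1 Data Generating Process

Let $(\mathbf s,\mathbf s')\in\mathbb R^d\times\mathbb R^d$ have nonsingular marginal covariances and canonical correlations $1>\rho_1\ge\dots\ge\rho_d>0$. We observe $\mathbf g(\mathbf s)$ and $\mathbf g'(\mathbf s')$ for injective Borel maps $\mathbf g,\mathbf g'$. Invertible affine changes of variables give centered canonical coordinates with

$$\mathrm{Cov}(\mathbf u)=\mathrm{Cov}(\mathbf v)=\mathbf I,\qquad \mathrm{Cov}(\mathbf u,\mathbf v)=\mathrm{diag}(\rho_1,\dots,\rho_d).$$

Our lower bounds restrict only the marginals. Section 4 shows that some restriction is needed.

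**Assumption 1 (Regular Marginals).** Both $\mathbf u$ and $\mathbf v$ have all moments, and their cumulant tensors satisfy $|\kappa_j(\mathbf a,\cdot,\dots,\cdot)|\le L_j$ for all $j\ge3$ and unit vectors $\mathbf a$. The constants $L_j$ are held fixed as $d$ varies.

**Proposition 1 (Examples of Regular Marginals).** *Assumption 1 holds, with constants independent of $d$, for independent coordinates with uniformly bounded standardized moments of each order, for uniform laws on spheres, and for all log-concave laws.*

Our construction prescribes the marginals exactly.

**Assumption 2 (Admissible Coordinate Law).** The law $\nu$ on $\mathbb R$ has mean zero, variance one and all moments. Its orthonormal polynomials are $\psi_0=1,\psi_1(x)=x,\dots$. For some $1\le j_\nu\le\infty$ and all sufficiently small $\rho>0$,

$$k_\rho(x,y):=\sum_{j=0}^{j_\nu}\rho^j\psi_j(x)\psi_j(y)\ge0\qquad\nu\otimes\nu\text{-a.e.}$$

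Every standardized bounded law, including the hypergeometric, is admissible with $j_\nu=1$. The standardized Gaussian, Poisson, gamma and negative binomial laws are admissible with $j_\nu=\infty$. For these, $k_\rho$ is the classical transition kernel of the Ornstein–Uhlenbeck, immigration–death, Laguerre and linear birth–death–immigration process, respectively (Schoutens, 2000).

### 3.2 Canonical Correlation Analysis

Nonlinear CCA of width $N$ maximizes the sum of the singular values of the cross-covariance of two centered, whitened, $\mathbb R^N$-valued encoders. Since the generators are injective, we may regard the encoders as arbitrary square-integrable functions of $\mathbf u$ and $\mathbf v$ (Han et al., 2026a, Proposition 1).

We call the pair *affinely identifiable* if, for $N=d$, the maximum is attained and every maximizer is affine. The pair has *linear regression* if

$$\mathbb E[v_i\mid\mathbf u]=\rho_iu_i,\qquad\mathbb E[u_i\mid\mathbf v]=\rho_iv_i\tag{1}$$

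for all $i$. Its *nonlinear correlation* $\lambda$ is the supremum of $\mathbb E[f(\mathbf u)g(\mathbf v)]$ over functions with $\|f\|_2,\|g\|_2\le1$ that are orthogonal to all affine functions. The usual spectral criterion takes the following form.

**Proposition 2 (Spectral Criterion).** *An affinely identifiable pair has linear regression and $\lambda\le\rho_d$. Conversely, a pair with linear regression and $\lambda<\rho_d$ is affinely identifiable.*

### 3.3 The Optimal Dominance Condition

Let $z_n$ be the largest zero of $\mathrm{He}_n$ and put $t_n=z_n^{-2}$, so that $\infty=t_1>t_2>\dots\to0$. For $t>0$, define $n=n(t)$ by $t_{n+1}\le t<t_n$, and set

$$c(t)=-\,n!\;t^{1/2-n}\,\frac{\mathrm{He}_{n+1}(t^{-1/2})}{\mathrm{He}_n(t^{-1/2})}.\tag{2}$$

On $[t_{n+1},t_n)$ this function is continuous, and it is positive except at the left endpoint.

| Range of $t$ | Exponent $2n$ | Constant $c(t)$ |
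|---|---|---|
| $1\le t$ | $2$ | $1-1/t$ |
| $1/3\le t<1$ | $4$ | $\dfrac{2(3t-1)}{t^2(1-t)}$ |
| $1/(3+\sqrt6)\le t<1/3$ | $6$ | $\dfrac{6(6t-1-3t^2)}{t^3(1-3t)}$ |

*Table 1: The first three regimes of the optimal condition.*

To see why Hermite zeros appear, suppose there were no nonlinear correlation. The joint density relative to independence would be $1+W$, where $W=\sum_i\rho_iu_iv_i$ is close to $\mathcal N(0,t)$. This is impossible because $1+W$ takes negative values. The degree $2n$ is the first at which a squared polynomial in $W$ can fail to have positive expectation against it.

**Theorem 1 (Identifiability Beyond First-Order Dominance).** *Fix $t,\varepsilon>0$ and a law $\nu$ satisfying Assumption 2, and let $n=n(t)$. There is $\delta_0>0$ with the following property. For every $d$ and every spectrum with*

$$\rho_1\le\delta_0,\qquad\sum_{i=1}^d\rho_i^2\le t,\qquad\rho_d\ge\big(c(t)+\varepsilon\big)\rho_1^{2n},$$

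*there is an exchangeable, affinely identifiable pair with both marginals equal to $\nu^{\otimes d}$ and exactly these canonical correlations.*

*Proof sketch.* We find a positive polynomial that equals $1+w$ plus Hermite terms of degree at least $2n$. Replacing those terms by elementary symmetric polynomials in the variables $\rho_iu_iv_i$ gives a kernel with the desired singular values. It is positive outside a set of negligible measure. We repair it there while preserving the marginals and (1) exactly. See Appendix B.4. ∎

For the converse, we use two averages of the leading correlations, both in $[\rho_k,\rho_1]$:

$$\tilde\rho_k=\frac{\sum_{i\le k}\rho_i^2}{\sum_{i\le k}\rho_i},\qquad\bar\rho_k=\frac1k\sum_{i\le k}\rho_i.$$

**Theorem 2 (Matching Lower Bound).** *Fix $t,\varepsilon>0$ and the constants in Assumption 1, and let $n=n(t)$. There is $\delta_0>0$ with the following property. If an affinely identifiable pair satisfies Assumption 1, $\rho_1\le\delta_0$ and $\sum_{i\le k}\rho_i^2\ge t$, then*

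$$\rho_d\ge\big(c(t)-\varepsilon\big)\tilde\rho_k^{\,2n}.$$

*Proof sketch.* The square of any polynomial in $W$ has nonnegative expectation. For the optimal monic polynomial of degree $n$, the affine part of the dependence contributes $-c(t)t^{2n}+o(1)$. The nonlinear part must compensate, and it contributes at most $(1+o(1))\lambda(\sum_{i\le k}\rho_i)^{2n}$. See Appendix B.5. ∎

In the quadratic regime, the correlations need not be small.

**Theorem 3 (Nonasymptotic Necessity of Dominance).** *Suppose that $\mathbf u^\top\mathbf M\mathbf u$ and $\mathbf v^\top\mathbf M\mathbf v$ have variance at most $\beta|\mathbf M|^2$ for all symmetric $\mathbf M$, where $\beta>0$. If the pair is affinely identifiable, then for every $k\le d$,*

$$\rho_d\ge\frac{k\bar\rho_k^2-1-\beta\bar\rho_k}{k-1+\beta}.$$

*In particular, $\rho_d\ge\bar\rho_k^2-16/k$ for log-concave marginals.*

*Proof sketch.* Jensen's inequality forces the pairwise products of the $k$ leading factors to be correlated across views. Their affine parts explain only $O(k)$ of the total covariance. See Appendix B.6. ∎

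Together, these results give the exact asymptotic threshold.

**Corollary 1 (Optimal Threshold).** *Let $r_k^*(\rho)$ be the infimum of $\rho_d$ over all $d\ge k$ and all affinely identifiable pairs with log-concave marginals and $\rho_1=\dots=\rho_k=\rho$. As $k\to\infty$, with $\rho$ allowed to depend on $k$,*

$$\frac{r_k^*(\rho)}{\rho^{2n(t)}}\to c(t)\quad\text{if }k\rho^2\to t\in(0,\infty),\qquad\frac{r_k^*(\rho)}{\rho^2}\to1\quad\text{if }k\rho^2\to\infty.$$

*The first limit also holds if both marginals are instead required to be $\nu^{\otimes d}$, for any fixed admissible $\nu$.*

The gain over $\rho^2$ thus comes from the dependence between the views. With Gaussian marginals one can already do as well, asymptotically, as with any log-concave ones.

### 3.4 Overcomplete Encoders

When dominance fails for a Gaussian pair, a sufficiently wide encoder still contains every factor (Han et al., 2026a). We show that polynomial width is needed under every regular prior.

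**Theorem 4 (Width Lower Bound).** *Fix an even $m\ge2$, numbers $\rho\in(0,1)$ and $0<r<\rho^m$, and the constants in Assumption 1. There are $\alpha,k_0>0$ with the following property. Suppose that Assumption 1 holds, $\bar\rho_k\ge\rho$ for some $k\ge k_0$, $\rho_d\le r$, and (1) holds for $i=d$. Then the two encoders of any maximizer of width $N\le\alpha k^m$ are uncorrelated with $u_d$ and $v_d$, respectively.*

*Proof sketch.* The $m$-th tensor power of the leading factors has normalized correlation at least $\rho^m-o(1)$, spread over $\Omega(k^m)$ directions. These directions fill the representation before the weakest factor can enter. See Appendix B.7. ∎

A linear readout of the weakest factor then has $R^2=0$. If $\rho^{m+1}<r<\rho^m$, the order $k^m$ is optimal, because the Gaussian pair with spectrum $(\rho,\dots,\rho,r)$ recovers all $k+1$ factors at width $\binom{k+m}{m}$.

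## 4 EXAMPLES

**An Explicit Quartic Threshold.** Theorem 1 is asymptotic, but the change of exponent is visible in moderate dimension. Let $k\ge10$, $\rho=(2k)^{-1/2}$ and $\gamma=4\rho(k-1)/(k+2)$. The quadratic $z^2-1/k-\gamma(z-\rho)$ is negative at $\rho$ and positive at $\pm1$. Let $\zeta$ be supported on its two roots, with mean $\rho$. The identity $\zeta^2=1/k+\gamma(\zeta-\rho)$ gives

$$\mathbb E\zeta^2=\frac1k,\qquad\mathbb E\zeta^3=\frac{3\rho}{k+2},\qquad\mathbb E\zeta^4=\frac1{k^2}+\frac{\gamma^2}{2k}\le\frac5{k^2}.$$

Draw $\mathbf u$ uniformly from the sphere of radius $\sqrt k$ in $\mathbb R^k$, independently of $\zeta$. Draw $\mathbf v$ uniformly among the points of that sphere with $\langle\mathbf u,\mathbf v\rangle=k\zeta$.

By the Funk–Hecke formula, harmonics of degree $j$ have correlation $\mathbb EP_j(\zeta)$, where $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$. Since $P_2\propto kz^2-1$ and $P_3\propto(k+2)z^3-3z$, degrees two and three have correlation zero. Laplace's formula reads $P_j(z)=\mathbb E(z+i\sqrt{1-z^2}\,U)^j$, with $U$ a coordinate of a uniform unit vector in $\mathbb R^{k-1}$. For $j\ge4$ it yields

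$$|\mathbb EP_j(\zeta)|\le\mathbb E(\zeta^2+U^2)^2\le\frac5{k^2}+\frac2{k(k-1)}+\frac3{k^2-1}\le\frac{11}{k^2}=44\rho^4.$$

Now append an independent pair of uniform signs with correlation $r\in(44\rho^4,\rho]$. By Proposition 2, the resulting pair is affinely identifiable. For $k=200$ this requires $r>2.75\cdot10^{-4}$, whereas the Gaussian condition requires $r>2.5\cdot10^{-3}$.

**Regularity Cannot Be Dropped.** Give $\{0,\dots,d\}$ the uniform law, and let $\mathcal F_j$ be generated by the singletons $\{1\},\dots,\{j\}$. Choose $u_j$ of unit norm, $\mathcal F_j$-measurable and orthogonal to $L^2(\mathcal F_{j-1})$. For any spectrum, put $\rho_0=1$ and $\rho_{d+1}=0$. The symmetric Markov operator

$$\sum_{j=0}^d(\rho_j-\rho_{j+1})\,\mathbb E[\,\cdot\mid\mathcal F_j]$$

maps $u_j$ to $\rho_ju_j$. Every function on this space is affine in $\mathbf u$, so the associated pair is trivially identifiable, whatever its spectrum.

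## 5 CONCLUSION

We determined how much a change of prior can relax first-order canonical dominance. When $\sum_i\rho_i^2$ is large and spread over equally strong factors, no log-concave marginals and no dependence between them improve on the Gaussian threshold asymptotically. Once it falls below one, the exponent rises through $4,6,8,\dots$ at values set by the Hermite zeros.

Our results concern population maximizers. The extremal priors are constructed for the purpose, and $\delta_0$ is not explicit. For unequal leading correlations, Theorems 1 and 2 differ by the factor $(\rho_1/\tilde\rho_k)^{2n}$. We have not determined the exact threshold for a few strongly correlated factors.

## References

- Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
- Barak, B., Raghavendra, P., and Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.
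- Bizeul, P., Klartag, B., and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
- Buhai, R.-D., Hua, Y., Steurer, D., and Vári-Kakas, A. (2025). Finding colorings in one-sided expanders. *FOCS*.
- Derksen, H., Ivanov, P., Lee, C. H., and Viola, E. (2024). Pseudorandomness, symmetry, smoothing: I. *CCC*.
- Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Fazekas, G. and Levenshtein, V. I. (1995). On upper bounds for code distance and covering radius of designs in polynomial metric spaces. *J. Combin. Theory Ser. A*, 70.
- Han, Z., Matthes, S., and Shen, H. (2026a). Provable affine identifiability of nonlinear CCA under latent distributional priors. *AISTATS*. arXiv:2510.04758.
- Han, Z., Matthes, S., and Shen, H. (2026b). Provable subspace identification of nonlinear multi-view CCA. arXiv:2602.23785.
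- Jiang, H., Lee, Y. T., and Vempala, S. (2020). A generalized central limit conjecture for convex bodies. *Geometric Aspects of Functional Analysis*.
- Klindt, D., LeCun, Y., and Balestriero, R. (2026). When does LeJEPA learn a world model? arXiv:2605.26379.
- Lancaster, H. O. (1958). The structure of bivariate distributions. *Ann. Math. Statist.*, 29.
- Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.
- Liu, T. (2026). Stein kernels and normal approximation for log-concave bilinear forms. arXiv:2608.27657.
- Michaeli, T., Wang, W., and Livescu, K. (2016). Nonparametric canonical correlation analysis. *ICML*.
- Nicollier, L., Meinhardt-Llopis, E., Pic, M., Musé, P., and Facciolo, G. (2026). Beyond Gaussian worlds: Latent geometry matters for JEPAs. arXiv:2609.21656.
- Rubin, H. and Vitale, R. A. (1980). Asymptotic distribution of symmetric statistics. *Ann. Statist.*, 8.
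- Sarmanov, O. V. and Bratoeva, Z. N. (1967). Probabilistic properties of bilinear expansions of Hermite polynomials. *Theory Probab. Appl.*, 12.
- Schoutens, W. (2000). *Stochastic Processes and Orthogonal Polynomials*. Springer.
- Wang, C. and Gao, X. (2026). Resolving rotational ambiguity in JEPA world models with anisotropic predictors. arXiv:2612.24874.

# Supplementary Material

## A OVERVIEW OF THE SUPPLEMENTARY MATERIAL

Appendices B.1 and B.2 prove the two propositions. Appendix B.3 solves the scalar moment problem behind (2), and Appendices B.4–B.7 prove the theorems.

Two results from recent preprints are used, and only for the statements about general log-concave marginals. For every isotropic log-concave vector $\mathbf u$:

- $\mathrm{Var}f(\mathbf u)\le C_P\,\mathbb E|\nabla f(\mathbf u)|^2$ for locally Lipschitz $f$, with a universal constant $C_P$ (Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026).
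- $\mathrm{Var}(\mathbf u^\top\mathbf M\mathbf u)\le8|\mathbf M|^2$ for symmetric $\mathbf M$ (Letwin, 2026, Theorem 1.2).

## B PROOFS OF MAIN THEORETICAL RESULTS

### B.1 Proof of Proposition 1

Assumption 1 is invariant under rotations. For independent standardized coordinates the cumulant tensors are diagonal, so $L_j$ can be the largest absolute $j$-th cumulant of a coordinate.

In the other two cases a Poincaré inequality holds with a universal constant $C_P$. On the sphere of radius $\sqrt d$, $d\ge2$, the constant is $d/(d-1)$. We recall the standard passage to cumulants. Define the symmetric Appell tensors by

$$\frac{e^{\langle\mathbf z,\mathbf x\rangle}}{\mathbb Ee^{\langle\mathbf z,\mathbf u\rangle}}=\sum_{m\ge0}\frac{\langle A_m(\mathbf x),\mathbf z^{\otimes m}\rangle}{m!}.$$

For a symmetric tensor $M$ of order $m\ge1$, the polynomial $\langle M,A_m\rangle$ has mean zero. Its $i$-th partial derivative is $m\langle M(\mathbf e_i,\cdot),A_{m-1}\rangle$. Induction with the Poincaré inequality gives

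$$\|\langle M,A_m(\mathbf u)\rangle\|_2\le m!\,C_P^{m/2}|M|.$$

The generating function also gives $\mathbb E[\langle\mathbf a,\mathbf u\rangle A_m(\mathbf u)]=\kappa_{m+1}(\mathbf a,\cdot)$. By Cauchy–Schwarz, we may take $L_{m+1}=m!\,C_P^{m/2}$. ∎

### B.2 Proof of Proposition 2

Write $Tg=\mathbb E[g(\mathbf v)\mid\mathbf u]$. After rotating the two encoders, we may assume that their components satisfy $\mathbb E[f_lg_{l'}]=\sigma_l\delta_{ll'}$ with $\sigma_1\ge\dots\ge\sigma_N\ge0$.

**Lemma 1 (Structure of Maximizers).** *At a maximizer, $Tg_l=\sigma_lf_l$ and $T^*f_l=\sigma_lg_l$. Moreover, $\mathbb E[fg]\le\sigma_N$ for all centered unit-norm functions $f\perp f_1,\dots,f_N$ and $g\perp g_1,\dots,g_N$.*

*Proof.* The objective is at least the trace of the cross-covariance. Replacing $f_l$ by $f_l\cos\theta+f\sin\theta$ preserves feasibility, so it cannot increase the trace. Differentiating at $\theta=0$ gives $\mathbb E[fg_l]=0$, and hence $Tg_l=\sigma_lf_l$. The second identity is symmetric. Replacing $(f_N,g_N)$ by $(f,g)$ gives the last claim. ∎

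If the pair is affinely identifiable, then $(\mathbf u,\mathbf v)$ is a maximizer. Lemma 1 gives (1) and $\lambda\le\rho_d$.

Conversely, assume (1). For centered $f,g$ with components $f^\perp,g^\perp$ orthogonal to the affine functions,

$$\mathbb E[fg]=\sum_i\rho_i\,\mathbb E[fu_i]\,\mathbb E[gv_i]+\mathbb E[f^\perp g^\perp].$$

For encoders of width $d$, put $w_i=\frac12\sum_l\big(\mathbb E[f_lu_i]^2+\mathbb E[g_lv_i]^2\big)\le1$. Applying $ab\le(a^2+b^2)/2$ termwise gives

$$\sum_l\sigma_l\le\sum_i\rho_iw_i+\lambda\sum_i(1-w_i)=\sum_i\rho_i-\sum_i(\rho_i-\lambda)(1-w_i).$$

The affine encoders attain $\sum_i\rho_i$. If $\lambda<\rho_d$, every maximizer has $w_i=1$ for all $i$, so it is affine. ∎

We record a consequence for later use. Assume (1), and let $F(\mathbf u),F'(\mathbf v)$ be square-integrable with values in the same Euclidean space. Applying the decomposition above to each component gives

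$$\Big|\mathbb E\langle F,F'\rangle-\mathbb E_0\Big[\langle F,F'\rangle\Big(1+\sum_{i=1}^d\rho_iu_iv_i\Big)\Big]\Big|\le\lambda\|F\|_2\|F'\|_2.\tag{3}$$

### B.3 A Scalar Moment Problem

Define $H_j^t$ by $e^{zw-tz^2/2}=\sum_jH_j^t(w)z^j/j!$. These are the monic orthogonal polynomials of $G\sim\mathcal N(0,t)$, with squared norms $j!\,t^j$. Put $\mathcal Q(p)=\mathbb E[p(G)^2(1+G)]$.

**Lemma 2.** *Let $n=n(t)$.*

1. *The form $\mathcal Q$ is positive definite on polynomials of degree less than $n$. Its minimum over monic polynomials of degree $n$ is $-c(t)t^{2n}\le0$.*
2. *For every $b>c(t)$, there is a polynomial*
$$h(w)=1+w+\sum_{j=2n}^{M}b_j\frac{H_j^t(w)}{j!}\qquad\text{with }b_{2n}=b\text{ and }\inf_{\mathbb R}h>0.$$

*Proof.* **Part 1.** We have $wH_j^t=H_{j+1}^t+jtH_{j-1}^t$. In the orthonormal Hermite basis, $\mathcal Q$ restricted to degrees less than $m$ therefore has matrix $\mathbf I+\sqrt t\,\mathbf J_m$. Here $\mathbf J_m$ is the Jacobi matrix, whose eigenvalues are the zeros of $\mathrm{He}_m$.

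These zeros are symmetric about the origin. So the matrix is positive definite exactly when $t<t_m$, and its determinant is $D_m=t^{m/2}\mathrm{He}_m(t^{-1/2})$. In particular, it is positive definite for $m=n$ and not for $m=n+1$.

A monic polynomial of degree $n$ has last coordinate $\sqrt{n!\,t^n}$ in this basis. By the Schur complement formula, the minimum is $n!\,t^nD_{n+1}/D_n=-c(t)t^{2n}$, and it is nonpositive.

**Part 2.** On polynomials $q$ of degree at most $2n$, define

$$\Lambda(q)=\mathbb E\Big[q(G)\Big(1+G+b\frac{H_{2n}^t(G)}{(2n)!}\Big)\Big].$$

Let $p\ne0$ have degree at most $n$, with coefficient $a$ at $w^n$. By Part 1, $\Lambda(p^2)=\mathcal Q(p)+bt^{2n}a^2>0$. Nonnegative univariate polynomials are sums of squares, so $\Lambda(q)>0$ for every nonzero $q\ge0$.

The functionals $q\mapsto\mathbb E[q(G)h(G)]$, with $h$ a polynomial of positive infimum, form a convex cone. Suppose $\Lambda$ lies outside it. Finite-dimensional separation gives $q\ne0$ with $\Lambda(q)\le0\le\mathbb E[qh]$ for all such $h$.

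Taking $h=p^2+\eta$ and letting $\eta\downarrow0$ gives $\mathbb E[qp^2]\ge0$ for every polynomial $p$. Polynomials are dense in $L^2$ of the Gaussian measure weighted by $1+|q|$, since that measure has exponential moments. Hence $q\ge0$ and $\Lambda(q)>0$, a contradiction.

So some $h$ represents $\Lambda$. Its Hermite coefficients through degree $2n$ are the required ones. ∎

### B.4 Proof of Theorem 1

Put $\delta=\rho_1$, $\tau=\sum_i\rho_i^2\le t$ and $\mu=\nu^{\otimes d}$. Norms and probabilities refer to $\mu$ or $\mu\otimes\mu$. Constants may depend on $\nu,t,\varepsilon$ and on auxiliary exponents, but never on $d$ or the spectrum. A quantity is *negligible* if it is $O(\delta^A)$ for every fixed $A$. We take $\delta$ small throughout.

Apply Lemma 2 with $b=c(t)+\varepsilon/2>0$, and write $\inf h=2\eta$.

**Step 1: a signed kernel with the right spectrum.** Let $e_j$ be the $j$-th elementary symmetric polynomial in $\xi_i=\rho_iu_iv_i$, $1\le i\le d$. Define

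$$K(\mathbf u,\mathbf v)=1+e_1+\sum_{j=2n}^Mb_je_j.$$

The monomials $\prod_{i\in S}u_i$ are orthonormal, and $K$ is diagonal in them. With $\boldsymbol\phi(\mathbf v)=(1,v_1,\dots,v_d)$, we get

$$\int K(\mathbf u,\mathbf v)\boldsymbol\phi(\mathbf v)\,d\mu(\mathbf v)=(1,\rho_1u_1,\dots,\rho_du_d).\tag{4}$$

On the orthogonal complement of the affine functions, the operator with kernel $K$ has norm at most $\max_{j\ge2n}|b_j|\delta^j=b\delta^{2n}$.

**Step 2: the kernel is almost positive.** Let $p_m=\sum_i\xi_i^m$. For each $2\le q<\infty$, the Marcinkiewicz–Zygmund and triangle inequalities give

$$\|p_1\|_q=O(1),\qquad\|p_2-\tau\|_q\le C\Big(\sum_i\rho_i^4\Big)^{1/2}=O(\delta),$$

$$\|p_m\|_q\le C\sum_i\rho_i^m=O(\delta)\qquad(3\le m\le M).$$

Newton's identities state that $\sum_je_jz^j=\exp\big(\sum_{m\ge1}(-1)^{m-1}p_mz^m/m\big)$ as formal series. Thus $e_j$ is a fixed polynomial in $p_1,\dots,p_j$, and it reduces to $H_j^\tau(p_1)/j!$ when $p_2=\tau$ and $p_3=p_4=\dots=0$. Hölder's inequality yields, for every such $q$,

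$$\|K\|_q=O(1),\qquad\|K-h_\tau(p_1)\|_q=O(\delta),$$

where $h_\tau$ is obtained from $h$ by replacing each $H_j^t$ with $H_j^\tau$. The generating function shows that $h_\tau(w)=\mathbb Eh(w+\sqrt{t-\tau}\,Z)\ge2\eta$ for a standard Gaussian $Z$.

Let $Y=(\eta-K)_+$. Wherever $Y>0$, the difference $|K-h_\tau(p_1)|$ exceeds both $Y$ and $\eta$. Therefore $\|Y\|_2^2\le\eta^{2-q}\|K-h_\tau(p_1)\|_q^q$, and $\|Y\|_2$ is negligible.

**Step 3: a nonnegative kernel for the exceptional set.** By Assumption 2, $K_0=\prod_ik_{\rho_i}(u_i,v_i)$ is nonnegative. It also satisfies (4). Let $K_{0,\ell}$ be the same product with each factor truncated at degree $\ell\ge1$. Orthogonality gives

$$\|K_0-K_{0,\ell}\|_2^2\le\sum_i\rho_i^{2\ell+2}\prod_j(1-\rho_j^2)^{-1}=O(\delta^{2\ell}).$$

Each truncated factor has the form $1+\rho_i\zeta_i$, where $\zeta_i$ has mean zero and bounded moments. For even $q$, its $q$-th moment is at most $1+C_{q,\ell}\rho_i^2$. By independence, $\|K_{0,\ell}\|_q=O(1)$.

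So for any fixed $\ell$ and $q$, the kernel $K-K_0$ is the sum of a term bounded in $L^q$ and a term of $L^2$ norm $O(\delta^\ell)$. Markov's and Hölder's inequalities give two facts:

- (a) The probability that $\|(K-K_0)(\mathbf u,\cdot)\|_2>\delta^{-1}$ is negligible.
- (b) If $\mathcal B$ has negligible probability, then $\|(K-K_0)\mathbf 1_{\mathcal B}\|_2$ is negligible.

**Step 4: the good set.** Put $R=\delta^{-2n-1}$ and

$$\mathcal G=\big\{\mathbf u:\ |\boldsymbol\phi(\mathbf u)|\le R,\ \ \|(K-K_0)(\mathbf u,\cdot)\|_2\le R,\ \ \|Y(\mathbf u,\cdot)\|_2\le R^{-3}\big\}.$$

The hypotheses give $d\le t/\rho_d^2=O(\delta^{-4n})$. Hence $\|\boldsymbol\phi\|_q=O(\sqrt{d+1})=O(\delta R)$ for every $q$. Together with Step 2 and fact (a), this shows that $\mu(\mathcal G^c)$ is negligible. By Hölder's inequality, so is $\|\boldsymbol\phi\mathbf 1_{\mathcal G^c}\|_2$.

In particular, $\boldsymbol\Gamma=\int_{\mathcal G}\boldsymbol\phi\boldsymbol\phi^\top d\mu\succeq\mathbf I/2$. The orthogonal projection of $L^2(\mathcal G,\mu)$ onto the affine functions is $\Pi f=\boldsymbol\phi^\top\boldsymbol\Gamma^{-1}\int_{\mathcal G}f\boldsymbol\phi\,d\mu$. It satisfies

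$$\sup_{\mathcal G}|\Pi f|\le2R\,\Big|\int_{\mathcal G}f\boldsymbol\phi\,d\mu\Big|\le2R\|f\|_2,\tag{5}$$

where the last step is Bessel's inequality.

**Step 5: exact repair.** On $\mathcal G\times\mathcal G$, let $\Delta=K+Y-K_0$. Write $\Pi_u,\Pi_v$ for $\Pi$ acting on each variable, and define

$$\tilde K=K_0+\mathbf 1_{\mathcal G\times\mathcal G}\,(I-\Pi_u)(I-\Pi_v)\Delta.$$

This kernel is symmetric. It satisfies (4), because the added term is orthogonal to the affine functions in each variable.

Since $K$ and $K_0$ both satisfy (4), for almost every $\mathbf u\in\mathcal G$,

$$\int_{\mathcal G}\Delta(\mathbf u,\cdot)\boldsymbol\phi\,d\mu=\int_{\mathcal G}Y(\mathbf u,\cdot)\boldsymbol\phi\,d\mu-\int_{\mathcal G^c}(K-K_0)(\mathbf u,\cdot)\boldsymbol\phi\,d\mu.$$

The right side has norm at most $R^{-3}+R\|\boldsymbol\phi\mathbf 1_{\mathcal G^c}\|_2\le2R^{-3}$. By (5), $|\Pi_v\Delta|\le4R^{-2}$, and by symmetry $|\Pi_u\Delta|\le4R^{-2}$. A second use of (5) gives $|\Pi_u\Pi_v\Delta|\le8R^{-1}$. Hence

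$$|\tilde K-(K+Y)|\le16R^{-1}\quad\text{on }\mathcal G\times\mathcal G.$$

Since $K+Y\ge\eta$, the kernel $\tilde K$ is positive on $\mathcal G\times\mathcal G$. Elsewhere it equals $K_0\ge0$. By (4), $\tilde K\,d(\mu\otimes\mu)$ is an exchangeable probability law with marginals $\mu$, linear regression and the prescribed canonical correlations.

Finally, fact (b) and Step 2 give $\|\tilde K-K\|_2=O(R^{-1})$. The operator norm of a kernel is at most its $L^2$ norm, so

$$\lambda\le b\delta^{2n}+O(\delta^{2n+1})<(c(t)+\varepsilon)\delta^{2n}\le\rho_d.$$

Proposition 2 completes the proof. ∎

### B.5 Proof of Theorem 2

Constants in this subsection depend only on $t$, the moment order and the constants in Assumption 1. That assumption bounds every moment of $\langle\mathbf a,\mathbf u\rangle$ and $\langle\mathbf a,\mathbf v\rangle$, uniformly over unit vectors $\mathbf a$.

**Lemma 3 (Weighted Norms).** *Under Assumption 1, if $w_i\ge0$ and $\sum_iw_i=1$, then $\mathbb E(\sum_iw_iu_i^2)^j=1+O\big((\max_iw_i)^{1/4}\big)$ for every fixed $j$. The same holds for $\mathbf v$.*

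*Proof.* The variable $Z=\sum_iw_iu_i^2$ has mean one and is bounded in every $L^q$. Moreover,

$$\mathrm{Var}Z=2|\mathbf w|^2+\sum_{a,b}w_aw_b(\kappa_4)_{aabb}\le(2+L_4)|\mathbf w|,\qquad|\mathbf w|^2\le\max_iw_i.$$

Apply Cauchy–Schwarz to $|Z^j-1|\le j|Z-1|(1+Z)^{j-1}$. ∎

**Lemma 4 (Overlap Moments).** *Under Assumption 1, let $\delta=\rho_1$ and suppose that $\tau=\sum_{i\le k}\rho_i^2\le t+1$. Put $W=\sum_{i\le k}\rho_iu_iv_i$ and $V=\sum_{i>k}\rho_iu_iv_i$. For $G_\tau\sim\mathcal N(0,\tau)$ and every fixed $j\ge0$,*

$$\mathbb E_0W^j=\mathbb EG_\tau^j+O(\sqrt\delta),\qquad\mathbb E_0[W^jV]=O(\sqrt\delta).$$

*Proof.* Let $\mathbf A=\mathrm{diag}(\sqrt{\rho_i}\,\mathbf 1_{i\le k})$ and $\mathbf B=\mathrm{diag}(\sqrt{\rho_i}\,\mathbf 1_{i>k})$. The two expectations are the inner products of the tensors

$$\mathbb E(\mathbf A\mathbf u)^{\otimes j}\qquad\text{and}\qquad\mathbb E\big[(\mathbf A\mathbf u)^{\otimes j}\otimes\mathbf B\mathbf u\big]$$

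with their counterparts for $\mathbf v$. Expand each tensor over partitions of its slots by the moment–cumulant formula. The norm of each term is the product of the norms of its blocks.

Singleton blocks vanish. A block of two $\mathbf A$-slots equals $\mathbf A^2$ and has norm $\sqrt\tau$. A two-element block containing the $\mathbf B$-slot equals $\mathbf A\mathbf B=0$. A block of size $m\ge3$ contains at least two $\mathbf A$-slots, so its squared norm is at most

$$\delta^{m-2}\sum_{a,b\le k}\rho_a\rho_b\,|\kappa_m(\mathbf e_a,\mathbf e_b,\cdot)|^2\le\delta^{m-2}\sum_{a\le k}\rho_a^2\,|\kappa_m(\mathbf e_a,\cdot)|^2\le\delta^{m-2}\tau L_m^2.$$

The first inequality uses $\rho_a\rho_b\le(\rho_a^2+\rho_b^2)/2$ and the symmetry of $\kappa_m$.

The second tensor therefore has norm $O(\sqrt\delta)$. The first is within $O(\sqrt\delta)$ of the sum of its perfect-matching terms. The inner product of two such terms is a product over the cycles in the union of the two matchings, where a cycle of length $2\ell$ contributes $\sum_{i\le k}\rho_i^{2\ell}$. It equals $\tau^{j/2}$ if the matchings coincide and is $O(\delta^2)$ otherwise. Counting matchings gives the Gaussian moment. ∎

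*Proof of Theorem 2.* We may assume $c(t)>\varepsilon$. Since $\tilde\rho_k$ is nonincreasing in $k$, we may also take $k$ minimal with $\tau=\sum_{i\le k}\rho_i^2\ge t$. Then $\tau\le t+\delta^2$ and $S:=\sum_{i\le k}\rho_i\ge t/\delta$. All $o(1)$ terms below are uniform as $\delta=\rho_1\to0$.

By Proposition 2, inequality (3) applies with $\lambda\le\rho_d$. Take $F=(\mathbf A\mathbf u)^{\otimes j}$ and $F'=(\mathbf A\mathbf v)^{\otimes j}$, so that $\langle F,F'\rangle=W^j$. Lemma 3 with weights $\rho_i/S$, $i\le k$, gives

$$\big|\mathbb EW^j-\mathbb E_0[W^j(1+W+V)]\big|\le(1+o(1))\,\rho_dS^j.$$

Let $p$ be the monic minimizer of degree $n$ in Lemma 2. Since $p^2$ is monic and $S\to\infty$,

$$0\le\mathbb E\,p(W)^2\le\mathbb E_0\big[p(W)^2(1+W+V)\big]+(1+o(1))\,\rho_dS^{2n}.$$

By Lemma 4, the first term on the right equals $\mathcal Q(p)+o(1)=-c(t)t^{2n}+o(1)$. Therefore $\rho_d\ge(c(t)-o(1))(t/S)^{2n}$. Finally, $t/S=(t/\tau)\tilde\rho_k=(1-o(1))\tilde\rho_k$. ∎

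### B.6 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Let $\mathbf x=(u_1,\dots,u_k)$ and $\mathbf y=(v_1,\dots,v_k)$. Put $F=\mathbf x\mathbf x^\top-\mathbf I$ and $F'=\mathbf y\mathbf y^\top-\mathbf I$. Jensen's inequality and the variance hypothesis give

$$\mathbb E\langle F,F'\rangle=\mathbb E\langle\mathbf x,\mathbf y\rangle^2-k\ge k^2\bar\rho_k^2-k,\qquad\|F\|_2^2,\ \|F'\|_2^2\le k(k-1+\beta).$$

For $\mathbf M_i=\mathbb E[u_i\mathbf u\mathbf u^\top]$, we have $|\mathbf M_i|^2=\mathrm{Cov}(u_i,\mathbf u^\top\mathbf M_i\mathbf u)\le\sqrt\beta\,|\mathbf M_i|$. Hence $|\mathbf M_i|^2\le\beta$, and the numbers $a_i=|\mathbb E[u_iF]|^2$ are at most $\beta$. By the symmetry of the third moments,

$$\sum_{i=1}^da_i\le\sum_{l\le k}|\mathbf M_l|^2\le k\beta.$$

It follows that $\sum_i\rho_ia_i\le\beta k\bar\rho_k$, and the same holds for $F'$. The $\mathbb E_0$ term in (3) equals $\sum_i\rho_i\langle\mathbb E[u_iF],\mathbb E[v_iF']\rangle$, so it is at most $\beta k\bar\rho_k$. Proposition 2 and (3) give

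$$k^2\bar\rho_k^2-k\le\beta k\bar\rho_k+\rho_d\,k(k-1+\beta),$$

which is the first claim. For log-concave marginals, take $\beta=8$. The bound becomes $\bar\rho_k^2-(1+8\bar\rho_k+7\bar\rho_k^2)/(k+7)\ge\bar\rho_k^2-16/k$. ∎

*Proof of Corollary 1.* Suppose $k\rho^2\to t\in[t_{n+1},t_n)$. For the upper bound, take $t'\in(t,t_n)$. Apply Theorem 1 at $t'$ to the spectrum with $k$ entries equal to $\rho$ and one equal to $(c(t')+\varepsilon)\rho^{2n}$, using the Gaussian or the prescribed $\nu$. Then let $t'\downarrow t$ and $\varepsilon\downarrow0$.

The lower bound is trivial if $t=t_{n+1}$, since $c(t)=0$. Otherwise, apply Proposition 1 and Theorem 2 at $t'\in(t_{n+1},t)$, and let $t'\uparrow t$ and $\varepsilon\downarrow0$.

If $k\rho^2\to\infty$, use $\rho^2-16/k\le r_k^*(\rho)\le\rho^2$. The left inequality is Theorem 3, and the right one is the Gaussian theorem of Han et al. (2026a). ∎

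### B.7 Proof of Theorem 4

Take a maximizer as in Lemma 1, and add $f_0=g_0=1$ with $\sigma_0=1$. With $\mathbf x,\mathbf y$ as in Appendix B.6, put $F=\mathbf x^{\otimes m}$ and $F'=\mathbf y^{\otimes m}$. Since $m$ is even, Jensen's inequality and Lemma 1 give

$$(k\rho)^m\le\mathbb E\langle F,F'\rangle\le\sum_{l=0}^N|\mathbb E[f_lF]|\,|\mathbb E[g_lF']|+\sigma_N\|F\|_2\|F'\|_2.$$

Let $\tilde{\mathbf u}$ be an independent copy of $\mathbf u$, with leading coordinates $\tilde{\mathbf x}$. The functions $f_l(\mathbf u)f_l(\tilde{\mathbf u})$ are orthonormal, so

$$\sum_{l=0}^N|\mathbb E[f_lF]|^2=\mathbb E\Big[\langle\mathbf x,\tilde{\mathbf x}\rangle^m\sum_{l=0}^Nf_l(\mathbf u)f_l(\tilde{\mathbf u})\Big]\le\sqrt{(N+1)\,\mathbb E\langle\mathbf x,\tilde{\mathbf x}\rangle^{2m}}.$$

Conditioning on $\tilde{\mathbf x}$ and using the bounded directional moments gives $\mathbb E\langle\mathbf x,\tilde{\mathbf x}\rangle^{2m}\le C\,\mathbb E|\tilde{\mathbf x}|^{2m}=O(k^m)$. The same bounds hold for the second view. By Lemma 3, $\|F\|_2\|F'\|_2=(1+o(1))k^m$ as $k\to\infty$. Hence

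$$\rho^m\le C\sqrt{(N+1)/k^m}+(1+o(1))\,\sigma_N.$$

For small $\alpha$ and large $k_0$, this forces $\sigma_N>r\ge\rho_d$. Each $f_l$ is then an eigenfunction of $TT^*$ with eigenvalue $\sigma_l^2>\rho_d^2$, while (1) gives $TT^*u_d=\rho_d^2u_d$. Thus $f_l\perp u_d$ for all $l$. The same argument with $T^*T$ gives $g_l\perp v_d$. ∎
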